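# How accurate is the asymptotic eigenvalue density of a Riemannian Gaussian matrix? Sharp bounds, uniform in the dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean eigenvalue distribution of an $N\times N$ Riemannian Gaussian covariance matrix with dispersion $\sigma$ has an explicit limit when $N\to\infty$ with $N\sigma^2$ fixed. Said, Heuveline and Mostajeran raised the possibility of using this limit in place of the true distribution. The present paper determines how far this can be taken for real, complex and quaternion matrices ($\beta=1,2,4$) centred at the identity. In Kolmogorov distance, the error lies between $c/N$ and $C/N$ for every $N$ and every $\sigma>0$, with absolute constants. In total variation, the error does not vanish at any fixed $\sigma$. It converges, uniformly in $\sigma$, to an explicit positive function, which is of order $\sigma^{4/\beta}$ for small $\sigma$ and tends to $1$ for large $\sigma$. The real and quaternion cases rest on new stochastic inequalities between the three log-normal ensembles, which take the place of the Forrester–Rains identities for classical weights.

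## I. Introduction

The present paper is concerned with the accuracy of a random matrix approximation which has been proposed for learning from high-dimensional covariance matrices.

Riemannian Gaussian distributions [2] of real, complex or quaternion covariance matrices are log-normal matrix ensembles [1], [3]. From this fact, Said, Heuveline and Mostajeran [1] obtained an approximate normalising factor and an asymptotic eigenvalue density. Both are derived with $t=N\sigma^2$ fixed, but applications require $\sigma$ of order one, and hence large $t$. They argue that their approximation of the free energy has an error of order $1/N^2$. After their Proposition 3, they express the hope that the asymptotic density is also accurate enough to replace the true one, and they leave this question open.

The answer depends on what is measured. The probabilities of intervals are approximated with a worst-case error of exact order $1/N$, however large $t$ may be. The density itself is approximated consistently if and only if $\sigma\to0$, and the limiting error can be computed exactly.

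Much is already known for fixed $t$. Borot and Guionnet [6] give expansions of analytic statistics, and Bourgade, Mody and Pain [7] give optimal local laws for one-cut ensembles. The constants in these results depend on the potential, and hence on $t$. The limit $\sigma\to0$ at fixed $N$ gives the Gaussian ensembles, where the Kolmogorov rate $1/N$ goes back to Götze and Tikhomirov [8]. The contribution of Proposition 2 below is a two-sided bound with no restriction on $(N,\sigma)$.

For fixed $\sigma$, the closest work is due to Forrester [5], [4]. He showed, using Stieltjes–Wigert polynomials, that the bulk density for $\beta=2$ is periodic and non-constant. The profile $R_2$ below is therefore his, written in another form. For $\beta=1,4$, Santilli and Tierz [3] give Pfaffian formulae at finite $N$. The limiting profiles for these two cases, and the uniform total variation limit, appear to be new. The exponent $4/\beta$ agrees with Haldane's heuristic [11], and with the oscillatory corrections for Gaussian ensembles in [12].

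Section II fixes notation, and Section III states the results. Section IV discusses their practical meaning and their limits. All proofs are in Appendix A.

## II. Notation and background

Throughout, $\beta\in\{1,2,4\}$. The relations $\lesssim$ and $\asymp$ hide absolute constants.

Let $Y$ be a Riemannian Gaussian matrix with centre $\mathrm I_N$ and dispersion $\sigma$. The logarithms $r_i$ of its eigenvalues have joint density proportional to [1]
$$\prod_i e^{-r_i^2/2\sigma^2}\prod_{i<j}\sinh^\beta\frac{|r_i-r_j|}{2}.$$
Let $\hat\nu_\beta$ be the expected empirical distribution of the eigenvalues. Its approximation in [1] is the probability distribution $\nu_*$ with density
$$n(y|\xi)=\frac1{\pi\xi y}\arctan\frac{\sqrt{4e^\xi y-(y+1)^2}}{y+1},\qquad \xi=\frac{\beta N\sigma^2}{2},$$
on the interval where the square root is real. The errors considered here are
$$d_{\rm K}=\sup_y|\hat\nu_\beta(0,y]-\nu_*(0,y]|,\qquad d_{\rm TV}=\sup_A|\hat\nu_\beta(A)-\nu_*(A)|.$$

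Neither is affected by an increasing change of variable. Put $h=\beta\sigma^2/2$ and $x_i=r_i/2h$. The ordered vector $x_1<\dots<x_N$ then has density proportional to $\Psi^\beta$, where
$$\Psi(x)=e^{-h|x|^2}\prod_{i<j}\sinh h(x_j-x_i).$$
This law will be called $\mathrm E_\beta(N,h)$. By the Vandermonde formula, $\Psi(x)\propto D(x,a)$, where
$$D(x,b)=\det[g_h(x_i-b_j)],\quad g_h(x)=\sqrt{h/\pi}\,e^{-hx^2},\quad a_j=j-\tfrac{N+1}2 .$$

In the variable $x$, let $\rho_\beta$ and $\rho_*$ be the densities of $N\hat\nu_\beta$ and $N\nu_*$. Let $M_\beta(x)$ and $M_*(x)$ be their integrals over $(x,\infty)$. Then
$$\rho_*(x)=\frac2\pi\arccos\frac{\cosh hx}{\cosh hL}\quad(|x|\le L),\qquad \cosh hL=e^{Nh/2}.$$
Two parameters will recur,
$$m=\tanh hL=\sqrt{1-e^{-Nh}},\qquad \eta=h/m^2\asymp h+1/N .$$
The function $\rho_*\le1$ is concave on $[-L,L]$, with $\rho_*(0)\asymp m$, so that $L\asymp N/m$. For $0\le s\le L$, concavity of $\tanh$ shows that $\log(\cosh hL/\cosh h(L-s))$ lies between $hms/2$ and $hms$. Therefore
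$$\rho_*(L-s)\asymp\min\{1,\sqrt{hms}\}.\tag{1}$$

Three standard facts will be used.

- **Association.** Each factor of $\Psi$ is a log-concave function of one coordinate or of a difference of coordinates. Hence the FKG inequality holds [13]: increasing functions of $x$ are non-negatively correlated.
- **Log-concavity.** The Hessian of $-\log\Psi^\beta$ is at least $2h$. Hence each $x_j$ has a log-concave density $p_j$, and variance at most $1/2h$ [14]. The maximum of a log-concave density is at most the inverse of its standard deviation.
- **Determinantal structure.** For $\beta=2$, the points form a determinantal process with a projection kernel. Hence the number of points in a half-line has variance at most its mean.

## III. Main results

For classical weights, alternate eigenvalues of orthogonal ensembles form unitary or symplectic ensembles. Forrester and Rains [9] classified the weights with this property, and the log-normal weight is not among them. The first result shows that the identities survive as inequalities. (Stochastic comparisons of a different kind, for Hermite and Laguerre ensembles, appear in [10].)

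Write $X\preceq X'$ if $\mathbb Ef(X)\le\mathbb Ef(X')$ for every bounded, coordinatewise increasing $f$.

**Proposition 1.** *Let $N\ge1$ and $h>0$. Suppose that either*

*(i) $x\sim\mathrm E_2(N,h)$, and $u$ is the ordered union of two independent samples of $\mathrm E_1(N,h)$; or*

*(ii) $x\sim\mathrm E_4(N,h)$, and $2u\sim\mathrm E_1(2N,h/2)$.*

*Then*
$$(u_1,u_3,\dots,u_{2N-1})\preceq x\preceq(u_2,u_4,\dots,u_{2N}).$$

This transfers estimates from $\beta=2$ to $\beta=1,4$ without any use of skew-orthogonal polynomials. It leads to the exact order of the Kolmogorov error.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, for $\beta\in\{1,2,4\}$, all $N\ge1$ and all $\sigma>0$,*
$$\frac cN\le d_{\rm K}\le\frac CN .$$

Some further notation is needed for the total variation error. Let $\kappa=\sigma^2/2$ if $\beta=1$, and $\kappa=\sigma^2$ if $\beta=2,4$. Put $\gamma(\theta)=e^{-\theta^2/4\kappa}$ and $\theta_n=\theta+2\pi n$. For $\alpha\in\{-1,0,1\}$, define
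$$W_{\alpha,l}(\theta)=\sum_{n\in\mathbb Z}\frac{\theta_n^\alpha+\theta_{n+l}^\alpha}2\,\gamma(\theta_n)\gamma(\theta_{n+l}),$$
$$P_\alpha(z)=\sum_{l\in\mathbb Z}c_{\alpha,l}\,e^{2\pi ilz},\qquad c_{\alpha,l}=\frac1\pi\int_0^\pi\frac{W_{\alpha,l}(\theta)}{W_{\alpha,0}(\theta)}\,d\theta .$$
The integrands will be seen to have only removable singularities. With $\Theta_\pm(z)=\sum_{j\in\mathbb Z}(\pm1)^jg_\kappa(z-j)$, set
$$R_1=P_{-1},\qquad R_2=P_0,\qquad R_4=P_1+\frac{\Theta_+\Theta_-'-\Theta_-\Theta_+'}{2\,|W_{1,0}'(0)\,W_{1,0}'(\pi)|^{1/2}} .\tag{2}$$
Each $R_\beta$ is $2$-periodic and has mean $1$.

**Proposition 3.** *For $\beta\in\{1,2,4\}$, let $\tau_\beta(\sigma)=\frac14\int_0^2|R_\beta(z)-1|\,dz$. Then*
$$\lim_{N\to\infty}\ \sup_{\sigma>0}\ |d_{\rm TV}-\tau_\beta(\sigma)|=0 .$$

**Proposition 4.** *For $\beta\in\{1,2,4\}$, the function $\tau_\beta$ is continuous and strictly positive, and tends to $1$ as $\sigma\to\infty$. As $\sigma\to0$,*
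$$\tau_1(\sigma)\sim\frac{\sigma^4}{16\pi^3},\qquad\tau_2(\sigma)\sim\frac{\sigma^2}{2\pi^2},\qquad\tau_4(\sigma)\sim\frac{\sigma}{\sqrt2\,\pi}.\tag{3}$$
*Moreover, fix $\sigma$, and replace $\nu_*$ by any distributions under which $\log y$ has a piecewise monotone density with $o(N)$ pieces. The total variation error is then still at least $\tau_\beta(\sigma)/2-o(1)$.*

## IV. Consequences for applications

Proposition 2 justifies the use of $\nu_*$ well outside the regime in which it was derived. If $f$ has total variation $V$, then $\int f\,d\nu_*$ approximates $\mathbb E\operatorname{tr}f(Y)/N$ within $CV/N$, for every $\sigma$. The lower bound shows that an accuracy of $1/N^2$ over this class of functions is impossible, even for $\beta=2$.

Propositions 3 and 4 show that, along a sequence $\sigma_N$ with $N\to\infty$, one has $d_{\rm TV}\to0$ if and only if $\sigma_N\to0$. At fixed $\sigma$, the log-eigenvalues remain attached to a lattice of spacing $\beta\sigma^2$. No correction of $\nu_*$ removes the resulting error unless it oscillates of the order of $N$ times. For small $\sigma$, (3) shows that the effect is weakest for real matrices.

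The constants in Proposition 2 are not evaluated here, and no sharp rate is claimed for the convergence in Proposition 3. Other values of $\beta$, and the acosh-normal ensembles of [1], are not covered.

## Appendix A. Proofs of Propositions 1 to 4

### A. Proof of Proposition 1

Let $x$ and $b$ be strictly increasing vectors of length $n$. The Gaussian kernel is strictly totally positive, so $D(x,b)>0$. Suppose $x'$ and $b'$ are obtained by increasing one coordinate of $x$ and of $b$, without changing the order. By the Desnanot–Jacobi identity,
$$D(x,b)D(x',b')-D(x,b')D(x',b)$$
is a product of two minors of this kernel, of sizes $n+1$ and $n-1$. It is therefore positive.

If $b\ge a$ coordinatewise, raise the coordinates of $a$ to those of $b$ one at a time, starting from the last. It follows that
$$D(x,b)/D(x,a)\ \text{ is increasing in }x.\tag{4}$$
This is a form of the monotonicity of Schur ratios in [15].

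Let $G(x)=\int_{-\infty}^xg_h$ and $\mathcal B=\prod_j(a_j,a_{j+1})$, with $a_{n+1}=\infty$. Subtracting consecutive columns gives
$$\det[G(x_i-a_j)]=\int_{\mathcal B}D(x,b)\,db.\tag{5}$$

**Case (i):** Lemma 4.1 of [9] states that Vandermonde determinants in $2N$ variables satisfy
$$\sum_{|S|=N}V(y_S)V(y_{S^c})=2^NV(y_{\rm odd})V(y_{\rm even}).$$
Taking $y_i=e^{2hu_i}$, the density of $u$ is proportional to $D(u_{\rm odd},a)D(u_{\rm even},a)$. Integrate out the odd coordinates and use (5). The density of $u_{\rm even}$ at $x$ is then proportional to
$$D(x,a)\int_{\mathcal B}D(x,b)\,db .$$
By (4), its ratio to $D(x,a)^2$ is increasing. Association gives $x\preceq u_{\rm even}$.

**Case (ii):** Use $n=2N$ and parameter $h/2$, and put
$$\tilde D(x,b)=\lim_{\varepsilon\downarrow0}\varepsilon^{-N}D\big((x_1,x_1+\varepsilon,\dots,x_N,x_N+\varepsilon),b\big).$$
The product formula for $\Psi$ shows that $\tilde D(\cdot,a)$ is proportional to the density of twice a sample of $\mathrm E_4(N,h)$. Integrating out the odd coordinates of $\mathrm E_1(2N,h/2)$ leaves the determinant with rows $G(x_i-a_j)$ and $G'(x_i-a_j)$. As in (5), this equals $\int_{\mathcal B}\tilde D(x,b)\,db$. Property (4) passes to $\tilde D$, so again $x\preceq u_{\rm even}$.

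In both cases, reflection about the origin gives $u_{\rm odd}\preceq x$. ∎

### B. Proof of Proposition 2

**Reduction to $\beta=2$:** In Proposition 1, let $X$ and $U$ count the points of $x$ and $u$ above a given level. Then $\lfloor U/2\rfloor\preceq X\preceq\lceil U/2\rceil$, so the quantile coupling has $|X-U/2|\le1/2$. Consequently,
$$|M_1-M_2|\le\tfrac12,\qquad\big|M_4^{N,h}(x)-\tfrac12M_1^{2N,h/2}(2x)\big|\le\tfrac12 .$$
Since $M_*^{N,h}(x)=\frac12M_*^{2N,h/2}(2x)$, the upper bound reduces to $|M_2-M_*|\lesssim1$.

The same coupling transfers the determinantal variance bound. For all three values of $\beta$, the number $X(y)$ of points above $y$ satisfies
$$\operatorname{Var}X(y)\lesssim1+M_\beta(y).\tag{6}$$

**A recurrence in the dimension:** Fix $h>0$ and $0<\theta\le m$. Put $q=e^{-h}$, $\lambda=2\sin(\theta/2)$ and $\omega=\theta/m$. Let $m_n,\eta_n,\omega_n$ denote $m,\eta,\omega$ with $N$ replaced by a real number $n>0$. For integer $n$, let
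$$\varphi_n=\mathbb E\sum_je^{2i\theta x_j},\qquad x\sim\mathrm E_2(n,h).$$
With $s=i\theta/h$, one has
$$\Big(\sum_ie^{2hsx_i}\Big)D(x,a)=\sum_je^{h(2a_js+s^2)}D(x,a+se_j).$$
Andréief's identity gives
$$\int D(x,a)D(x,b)\,dx\propto e^{-h|b|^2/2}\prod_{i<j}\sinh\tfrac h2(b_j-b_i).$$
Hence, in $q$-Pochhammer notation,
$$\varphi_n=e^{-\theta^2/2h}\sum_{j=1}^ne^{2i\theta a_j}\,\Pi_{j-1}(\theta)\,\Pi_{n-j}(-\theta),\qquad\Pi_l(\theta)=\frac{(qe^{-i\theta};q)_l}{(q;q)_l}.$$
The $q$-binomial theorem now yields
$$F(\zeta):=\sum_{n\ge1}\varphi_n\zeta^{n-1}=\frac{e^{-\theta^2/2h}\,(q\zeta;q)_\infty^2}{(\zeta e^{i\theta};q)_\infty(\zeta e^{-i\theta};q)_\infty}.$$
Related moment formulae appear in [4], [16].

The relation $(1-2\zeta\cos\theta+\zeta^2)F(\zeta)=(1-q\zeta)^2F(q\zeta)$ gives
$$\mu_n(\varphi_{n+1}-2\varphi_n+\varphi_{n-1})+\varphi_n=0,\qquad\mu_n=m_n^2/\lambda^2.\tag{7}$$
The two poles of $F$ on the unit circle give, as $n\to\infty$,
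$$\varphi_n=\frac{\operatorname{Im}(Se^{in\theta})}{\sin\theta}+o(1),\qquad S=e^{-\theta^2/2h}\frac{\Pi_\infty(\theta)^2}{\Pi_\infty(2\theta)}.\tag{8}$$

To evaluate $S$, let $\Lambda(y)=\log((1-e^{-y})/y)$ and $f(y)=\Lambda(y+i\theta)-\Lambda(y)-i\theta\Lambda'(y)$. Weierstrass's product gives
$$\Pi_\infty(\theta)=\frac{\exp\big(iA\theta+\sum_{n\ge1}f(hn)\big)}{\Gamma(1+i\theta/h)},$$
where $A$ is real and depends only on $h$. For $\theta\le2$ and $y\ge0$, one has $|f'(y)|\lesssim\theta^2(1+y)^{-3}$. The sum is therefore $h^{-1}\int_0^\infty f+O(\theta^2)$. By Cauchy's theorem,
$$\int_0^\infty f=-i\int_0^\theta\Lambda(it)\,dt=-\frac{\theta^2}4-i\int_0^\theta\log\frac{\sin(t/2)}{t/2}\,dt .$$
The linear and quadratic terms cancel in $S$, leaving
$$S=S_*\,e^{O(\theta^2)+i\chi},\qquad S_*=\frac{\Gamma(1+2i\theta/h)}{\Gamma(1+i\theta/h)^2},\tag{9}$$
where $\chi$ is real and $|\chi|\lesssim\theta^3/h$. Note that $|S_*|^2=\tanh(\pi\theta/h)/(\pi\theta/h)\le\min\{1,h/\theta\}$.

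**The continuous counterpart:** Let $\psi(n)=\int\rho_*e^{2i\theta x}dx$, with $N$ replaced by the real number $n$. With $J=(e^{hn}-\cosh^2hx)_+^{-1/2}$,
$$\partial_n\rho_*=\frac h\pi J\cosh hx,\qquad\partial_x\rho_*=-\frac{2h}\pi J\sinh hx .$$
The chain rule for distributions gives $4m_n^2\,\partial_n^2\rho_*=\partial_x^2\rho_*$, and so
$$\psi''=-\omega_n^2\psi.\tag{10}$$

Since $\partial_n\rho_*$ is a probability density, $|\psi'|\le1$ and $|\psi(n)|\le n$. Also, $\theta\psi=\int_0^L(-\partial_x\rho_*)\sin2\theta x\,dx$, and $-\partial_x\rho_*$ increases on $(0,L)$. The second mean value theorem bounds this integral by a constant times $\rho_*((L-\pi/\theta)_+)$. By (1),
$$|\psi(n)|\lesssim\eta_n^{1/2}\omega_n^{-3/2}.\tag{11}$$

As $n\to\infty$, one has $L=n/2+h^{-1}\log2+o(1)$. At distance $s$ from either edge, $\partial_n\rho_*$ tends to $\frac h\pi(e^{2hs}-1)^{-1/2}$, which has mass $1/2$. Euler's beta integral and the duplication formula then give $\psi'(n)=\operatorname{Re}(S_*e^{in\theta})+o(1)$. Since $\omega_n\to\theta$ exponentially fast, (10) implies
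$$\psi(n)=\theta^{-1}\operatorname{Im}(S_*e^{in\theta})+o(1).\tag{12}$$

**Low frequencies, $\omega^3\le\eta$:** For a real sequence $f$, put $d_n=f_{n+1}-f_n$ and
$$\|f\|_n^2=\mu_nd_n^2+f_nf_{n+1}.$$
For $n\ge N$ one has $\mu_n\ge1$, so this quadratic form is comparable to $\mu_nd_n^2+f_n^2$. If $f$ satisfies (7) at $n$, then
$$\|f\|_n^2=\mu_nd_{n-1}^2+f_{n-1}f_n=\|f\|_{n-1}^2+\delta_nd_{n-1}^2,\tag{13}$$
where $\delta_n=\mu_n-\mu_{n-1}>0$. If the left side of (7) equals $\mu_n\epsilon_n$ instead of zero, the triangle inequality gives
$$\|f\|_{n-1}\le\|f\|_n+\sqrt{\mu_n}\,|\epsilon_n|\qquad(n>N).\tag{14}$$

Apply this to $f_n=\psi(n)-\varphi_n$. Let $v(n)=m_n^{-2}-1$. Variation of constants in (10) gives
$$\epsilon_n=-\theta\int_{-1}^1\sin\big(\theta(1-|t|)\big)\,[(v\psi)(n+t)-(v\psi)(n)]\,dt .$$
The kernel is even, so $|\epsilon_n|\lesssim\theta^2\int_{n-1}^{n+1}|(v\psi)''|$. Now $|v'|=\eta_nv$, $|v''|\le2\eta_n^2v$ and $n\eta_n\le1+hn$. The bounds on $\psi$ therefore give
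$$|(v\psi)''|\lesssim v\,\eta_n\big(1+hn+\omega_n^{1/2}\eta_n^{-1/2}\big).$$
Since $\theta^2v\,\eta_n\,dn=2\omega_n^2\,dm_n/m_n$, it follows that
$$\sum_{n>N}\sqrt{\mu_n}|\epsilon_n|\lesssim\int_m^1\Big[\omega_n(1+hn)+\omega_n^{3/2}\eta_n^{-1/2}\Big]\frac{dm_n}{m_n}\lesssim\omega+\omega^{3/2}\eta^{-1/2}.$$
The last step uses $\omega_n\propto m_n^{-1}$, $\omega_n^{3/2}\eta_n^{-1/2}\propto m_n^{-1/2}$ and $hn=-\log(1-m_n^2)$.

In this range $\theta^3\le h$. Thus (8), (9) and (12) give $\limsup_n\|f\|_n\lesssim\theta+\theta^{3/2}h^{-1/2}$, which obeys the same bound. By (14),
$$|\varphi_N-\psi(N)|\lesssim\omega+\omega^{3/2}\eta^{-1/2}.\tag{15}$$

**High frequencies, $\eta^{1/3}\le\omega\le c_0$:** Here $c_0$ is a small absolute constant. Take $f=\varphi$, and put
$$E_n=\|\varphi\|_n^2,\qquad V_n=\varphi_nd_n,\qquad H_n=E_n-\tfrac12\delta_{n+1}V_n .$$
By (7), $V_n-V_{n-1}=d_{n-1}^2-\varphi_n^2/\mu_n$. Together with (13), this yields
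$$H_n-H_{n-1}=\frac{\delta_n}{2\mu_n}\big(E_n+\varphi_nd_{n-1}\big)+\frac{\delta_n-\delta_{n+1}}2V_n .$$
Both $|V_n|$ and $|\varphi_nd_{n-1}|$ are $\lesssim E_n\mu_n^{-1/2}$. Further, $0\le\delta_n-\delta_{n+1}\le h\delta_n$ and $\delta_n\mu_N^{-1/2}\lesssim\eta/\omega\le c_0^2$. Hence $H_n\asymp E_n$, and for $n>N$,
$$\frac{H_{n-1}}{H_n}=\sqrt{\frac{\mu_{n-1}}{\mu_n}}\Big[1+O\big(\delta_n(1+\delta_n)\mu_n^{-3/2}+h\delta_n\mu_n^{-1/2}\big)\Big].$$
The error terms have a bounded sum, because
$$\sum_{n>N}\delta_n\mu_n^{-3/2}\le2\mu_N^{-1/2},\qquad\sum_{n>N}h\delta_n\mu_n^{-1/2}\le 2h/\lambda\lesssim\eta/\omega .$$
Thus $E_N\lesssim m\lim_nE_n\lesssim m|S|^2/\theta^2$. By (9) and (11),
$$|\varphi_N|+|\psi(N)|\lesssim\eta^{1/2}\omega^{-3/2}.\tag{16}$$

Esseen's smoothing inequality [17, XVI.3] gives
$$\sup|M_2-M_*|\lesssim\int_0^{c_0}|\varphi_N-\psi(N)|\,\frac{d\omega}\omega+\frac{\sup\rho_*}{c_0m}.$$
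By (15) and (16), the right side is bounded. This proves the upper bound.

**The lower bound:** Let $\varepsilon=\sup|M_\beta-M_*|$, and assume $\varepsilon<1/4$. If $h\ge128$, Chebyshev's inequality places $x_N$ in an interval of length $1/4$ with probability at least $3/4$. Since $\rho_*\le1$, this contradicts the assumption. So $h<128$.

Define $\ell\in[1/2,L]$ by $M_*(L-\ell)=1/2$. Concavity gives $\ell\rho_*(L-\ell)\le1$, so (1) implies $hm\ell^3\lesssim1$. Since $m\ge\tanh h\ell$, it follows that $h\ell\lesssim1$, and then that $h\ell\lesssim m$. Also $M_*(L-s)\lesssim(s/\ell)^{3/2}$ for all $s\ge0$.

For $z>L$, the resolvent of $\rho_*$ is (compare [4, Proposition 3.5])
$$\int h\coth h(z-y)\,\rho_*(y)\,dy-2hz=-2\operatorname{arccosh}\frac{\cosh hz}{\cosh hL}.\tag{17}$$
Indeed, the two sides agree at $N=0$, and both have $N$-derivative $h\cosh hz\,(\cosh^2hz-e^{Nh})^{-1/2}$. At $z=L+\ell$, the ratio on the right is $\cosh h\ell+m\sinh h\ell=1+O(\ell^{-2})$, so (17) is $O(1/\ell)$.

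Define the increasing functions
$$f(y)=h\ell\coth h\big(L+\ell-\min\{y,L\}\big),\qquad\Phi(x)=\sum_jf(x_j)-2h\ell(L+\ell).$$
Since $0<f\lesssim1$, (17) gives $|\mathbb E\Phi|\lesssim1$. By (6) and Minkowski's inequality,
$$\sqrt{\operatorname{Var}\Phi}\le\int f'(y)\sqrt{\operatorname{Var}X(y)}\,dy\lesssim\int_0^\infty\frac{\ell\,\big(1+(s/\ell)^{3/4}\big)}{(\ell+s)^2}\,ds\lesssim1 .$$
Hence $\mathbb P(\Phi\ge-C_1)\ge1/2$ for an absolute constant $C_1$. The count $X(L-\ell)$ has mean in $[1/4,3/4]$ and bounded variance, so $\mathbb P(x_N>L-\ell)\ge c_1>0$. Finally, $\mathbb P(x_N>L)\le M_\beta(L)\le\varepsilon$. By association, the event
$$B=\{\Phi\ge-C_1,\ L-\ell<x_N\le L\}$$
has probability at least $c_1/2-\varepsilon$.

On $B$, for $0\le t\le\ell$,
$$\ell\,\partial_{x_N}\log\Psi(x+te_N)\ge\Phi(x)-f(x_N)\ge-C_2 .$$
Translating $B$ by $\ell e_N$ therefore gives
$$\varepsilon\ge\mathbb P(x_N>L)\ge e^{-4C_2}(c_1/2-\varepsilon).$$
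So $\varepsilon$ is bounded below by a positive absolute constant. ∎

### C. Proof of Proposition 3

By passing to subsequences, it suffices to treat $N\to\infty$ with $h$ tending to $\infty$, to $0$, or to a positive finite limit. The bounds obtained in the first two cases hold at finite $N$. By the third case, they also give $\tau_\beta(\infty)=1$ and $\tau_\beta(0+)=0$.

**Large $h$:** Each $x_j$ lies within $h^{-1/4}$ of its mean with probability at least $1-h^{-1/2}$. These $N$ intervals have total $\rho_*$-mass at most $2Nh^{-1/4}$. Hence $d_{\rm TV}\ge1-3h^{-1/4}$ for $h\ge1$.

**Small $h$:** It will be shown that, for $\eta\le1/2$,
$$d_{\rm TV}\lesssim(\log1/\eta)^{-1/4}.\tag{18}$$

First let $\beta=2$ or $4$. Put $Q(y)=h^2/\sinh^2hy$ and $K=\sum_{i<j}Q(x_j-x_i)$. The addition formula for $\coth$, used as in the ground-state computation of [5], gives
$$|\nabla\log\Psi|^2=2K+4h^2|x-a|^2-4h\sum_{i<j}k\big(h(x_j-x_i)\big),$$
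where $k(y)=y(\coth y-1)\le e^{-y}$.

The subtracted term is at most $2hN^2$. It is also at most $72N+4h^2|x-a|^2$. Indeed, pairs with $x_j-x_i\ge(j-i)/2$ contribute at most $8N$. There are at most $8\sum_i|x_i-a_i|$ other pairs, and $32h|y|\le64+4h^2y^2$. Thus $|\nabla\log\Psi|^2\ge2K-CNm^2$. Integration by parts gives $\beta\,\mathbb E|\nabla\log\Psi|^2=2hN+2\mathbb EK$, and hence
$$\mathbb EK\lesssim Nm^2.\tag{19}$$

The next step is a shift argument of Mermin–Wagner type [19]. For any $v\in\mathbb R^N$ with $v_j=1$, integration by parts gives
$$\Big(\int|p_j'|\Big)^2\le\mathbb E(\partial_v\log\Psi^\beta)^2=2\beta h|v|^2+\beta\,\mathbb E\sum_{i<l}(v_i-v_l)^2Q(x_l-x_i).$$
The function $Q$ is convex and satisfies $Q(dy)\le d^{-2}Q(y)$ for $d\ge1$. Therefore $\sum_iQ(x_{i+d}-x_i)\le K/d^2$.

Choose $v_i=V(i-j)$, where $V(0)=1$ and the Fourier series $\hat V(\theta)$ is proportional to $(\eta+|\theta|)^{-1}$ on $[-\pi,\pi]$. Sum over $j$, and use (19), Parseval's identity and $\sum_{d\ge1}|e^{id\theta}-1|^2/d^2\lesssim|\theta|$. This gives
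$$\sum_j\Big(\int|p_j'|\Big)^2\lesssim Nm^2\int_{-\pi}^\pi|\hat V|^2(\eta+|\theta|)\,d\theta\lesssim\frac{Nm^2}{\log1/\eta}.$$
By the Cauchy–Schwarz inequality,
$$\sum_j\max p_j\lesssim Nm\,(\log1/\eta)^{-1/2}.\tag{20}$$

For $\beta=1$, let $I$ consist of the points within four standard deviations of $\mathbb Ex_j$. In Proposition 1(i), both $u_{2j-1}$ and $u_{2j}$ lie in $I$ with probability at least $7/8$. The $j$th point of $\mathrm E_2(N,h)$ therefore lies in $I$ with probability at least $3/4$. By log-concavity, $\max p_j$ for $\beta=1$ is at most a constant times $\max p_j$ for $\beta=2$. So (20) holds for $\beta=1$ too.

Each $p_j$ is unimodal, so (20) also bounds the variation of $\rho_\beta=\sum_jp_j$. Divide $[-L,L]$ into $J$ equal intervals. By Proposition 2, the integral of $\rho_\beta-\rho_*$ over each of them is $O(1)$, as is the mass outside $[-L,L]$. Hence
$$\|\rho_\beta-\rho_*\|_1\lesssim J+\frac LJ\Big(Nm(\log1/\eta)^{-1/2}+m\Big).$$
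Take $J=\lceil N(\log1/\eta)^{-1/4}\rceil$. Since $L\asymp N/m$ and $\eta\ge1/N$, this proves (18).

**Intermediate $h$:** Put $z=x$ and $n=N$ for $\beta=1,2$. Put $z=2x$ and $n=2N$ for $\beta=4$. Translate $z$ so that the Gaussians are $g_j(z)=g_\kappa(z-j)$, $1\le j\le n$. It will be shown that
$$\rho_\beta(x)-R_\beta(z)\to0\quad\text{as }\min\{z,n-z\}\to\infty,\tag{21}$$
locally uniformly in $\kappa$. In this region $\rho_*\to1$, and the remaining $\rho_*$-mass can be taken to be $o(N)$. Since $d_{\rm TV}=1-N^{-1}\int\min\{\rho_\beta,\rho_*\}$, (21) will complete the proof.

Let $s$ be an even, positive, analytic function on the circle. Let $T_I$ be its Toeplitz matrix on an integer interval $I$. The entries of $T_I^{-1}$ decay exponentially away from the diagonal, uniformly in $I$. This is because conjugation by $\operatorname{diag}(e^{cj})$, for small $|c|$, changes $T_I$ by less than $\frac12\min s$ in norm.

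By the resolvent identity, the rows of $T_I^{-1}$ converge in $\ell^1$ to those for $\mathbb Z$, or for a half-line, as the ends of $I$ recede. On a half-line, the first row has generating function proportional to $1/s_+$, where $s=|s_+|^2$ is the Wiener–Hopf factorisation. These facts will be applied to
$$s=2\tan(\theta/2)\,W_{-1,0},\qquad s=W_{0,0},\qquad s=\frac{W_{1,0}}{2\sin\theta},$$
for $\beta=1,2,4$ respectively.

All three symbols are positive and analytic. For the first, $W_{-1,0}$ is an alternating series with decreasing terms on $(0,\pi)$. It has a simple pole at $0$, and it vanishes at $\pi$, where every term has negative derivative. For the third, $W_{1,0}=-\kappa W_{0,0}'$, and Jacobi's triple product gives
$$W_{0,0}(\theta)\propto\prod_{l\ge1}\big(1+2e^{-\kappa(l-1/2)}\cos\theta+e^{-\kappa(2l-1)}\big).$$
Since $W_{\pm1,l}$ is odd and periodic, this also shows that the singularities of $W_{\alpha,l}/W_{\alpha,0}$ are removable.

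Each of the three cases will use the Poisson formula
$$Z(z,\theta):=\sum_{k\in\mathbb Z}g_k(z)e^{ik\theta}=\sum_{l\in\mathbb Z}\gamma(\theta_l)e^{i\theta_lz}.$$

*The case $\beta=2$.* The Gram matrix of the $g_j$ is $T_{[1,n]}$, so $\rho_2=\sum_{j,k}(T_{[1,n]}^{-1})_{kj}\,g_jg_k$. The limit is $\frac1{2\pi}\int_{-\pi}^\pi|Z|^2/s\,d\theta=P_0$.

*The case $\beta=4$.* Differentiating de Bruijn's Pfaffian formula [18] with respect to the weight gives
$$\rho_4=\sum_{j,k}(B^{-1})_{kj}\,g_jg_k',\qquad B_{jk}=\int g_jg_k'.$$
The symbol of $B$ is $iW_{1,0}=2i\,s\sin\theta$. Let $f$ be column $j$ of $B^{-1}$, extended by zero, and let $v=T_{\mathbb Z}f$. Then $v_{k+1}-v_{k-1}=\delta_{kj}$ for $1\le k\le n$. So, on $I=[0,n+1]$,
$$v_k=v^0_{k-j}+A+A'(-1)^k,\qquad v^0_d=\tfrac14\operatorname{sgn}(d)\big(1-(-1)^d\big).$$
The vector $f=T_I^{-1}v$ must vanish at $0$ and at $n+1$. Put $r=\sqrt{s(0)/s(\pi)}$. Since $n$ is even, as $\min\{j,n-j\}\to\infty$ these two conditions become
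$$A-\tfrac14+r\big(A'+\tfrac14(-1)^j\big)=0,\qquad A+\tfrac14-r\big(A'-\tfrac14(-1)^j\big)=0 .$$
The solution is $A=-r(-1)^j/4$ and $A'=1/4r$. The matrix of the exact system does not depend on $j$ and has a nonsingular limit, so all entries of $B^{-1}$ are bounded.

Since $v_d^0=\frac1{2\pi}\int_{-\pi}^\pi\sin d\theta/(2\sin\theta)\,d\theta$, the bulk entries are
$$(B^{-1})_{kj}=\frac1{2\pi}\int_{-\pi}^\pi\frac{\sin(k-j)\theta}{W_{1,0}(\theta)}\,d\theta+\frac{(-1)^k-(-1)^j}{4\sqrt{s(0)s(\pi)}}+o(1).$$
Sum against $g_jg_k'$, and use $\operatorname{Im}(\bar Z\,\partial_zZ)=\sum_lW_{1,l}\,e^{2\pi ilz}$. This gives the two terms of $R_4$ in (2).

*The case $\beta=1$.* Let $G_k(z)=\int\operatorname{sgn}(y-z)g_k(y)\,dy$ and $B_{jk}=\int g_jG_k$. If $n$ is odd, border $B$ antisymmetrically with a column of ones, and set $G_{n+1}=1$. De Bruijn's formula gives $\rho_1=\sum_{j\le n}\sum_k(B^{-1})_{kj}\,g_jG_k$. Subtracting row $p=\lfloor z\rfloor$ of $B$ removes the border:
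$$\rho_1=g_p+\sum_{j,k\le n}(B^{-1})_{kj}\,g_j\,(G_k-B_{pk}).\tag{22}$$
The last factor has Gaussian decay in $k-p$.

The difference of consecutive rows of $B$ has symbol $2i(1-e^{i\theta})W_{-1,0}=(1+e^{i\theta})s$. Let $f$ consist of the first $n$ entries of column $j$ of $B^{-1}$, and let $v=T_{[1,n]}f$. Then $v_k+v_{k+1}=\delta_{kj}-\delta_{k+1,j}$ for $1\le k<n$, so
$$v_k=v^0_{k-j}+A(-1)^k,\qquad v^0_d=(-1)^{d-1}\operatorname{sgn}(d).$$
Antisymmetry gives $f_j=0$. Since $v^0$ is odd, this forces $A\to0$ for $j$ in the bulk. In particular, the middle column is bounded. By antisymmetry so is the middle row, which bounds $A$ for every $j$. Thus all entries of $B^{-1}$ in (22) are bounded.

Since $v^0_d=\frac1{2\pi}\int_{-\pi}^\pi\sin d\theta\,\tan(\theta/2)\,d\theta$, the bulk entries are
$$(B^{-1})_{kj}=\frac1{4\pi}\int_{-\pi}^\pi\frac{\sin(k-j)\theta}{W_{-1,0}(\theta)}\,d\theta+o(1).$$
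For $0<|\theta|\le\pi$, Poisson summation gives
$$\sum_k(G_k-B_{pk})e^{ik\theta}=2i\sum_l\theta_l^{-1}\gamma(\theta_l)e^{i\theta_lz}-2iW_{-1,0}(\theta)\,e^{ip\theta}.$$
In the limit of (22), these two terms contribute $P_{-1}$ and $-g_p$. This proves (21). ∎

### D. Proof of Proposition 4

Continuity follows from the locally uniform limit in Proposition 3. The limit at infinity was obtained in its proof.

**Positivity:** It suffices to find a non-zero Fourier coefficient of $R_\beta-1$. For $\alpha=0,1$, completing the square gives
$$W_{\alpha,l}(\theta)=e^{-\pi^2l^2/2\kappa}\,W_{\alpha,0}(\theta+\pi l),$$
so $c_{\alpha,2}=e^{-2\pi^2/\kappa}>0$. The second term of $R_4$ changes sign under $z\mapsto z+1$, and so does not affect this coefficient.

For $\alpha=-1$, let $f(y)=ye^{-y^2/2\kappa}/(y^2-\pi^2)$. For $0<\theta<\pi$,
$$e^{\pi^2/2\kappa}W_{-1,1}(\theta)=f(\theta-\pi)+\big[f(\pi+\theta)-f(3\pi-\theta)+f(3\pi+\theta)-\cdots\big].$$
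The first term is positive, and $f$ decreases to zero on $(\pi,\infty)$. Hence $c_{-1,1}>0$.

**Small $\sigma$:** For $\theta\in[0,\pi]$ and $n\notin\{0,-1\}$, one has $\gamma(\theta_n)\le\gamma(\theta)e^{-\pi^2n^2/2\kappa}$. On $[0,\pi/2]$ this also holds for $n=-1$. Discarding the terms which contain such an index changes $c_{\alpha,l}$ by $O(e^{-cl^2/\kappa})$ for $l\ne0$. Near a zero of $W_{\alpha,0}$, this follows from the mean value theorem, because the discarded sums vanish there by symmetry.

Among the non-constant terms, only $l=\pm1$ remain. With $u=\pi-\theta\in[0,\pi/2]$, the integrand for $\alpha=0$ is $1/(2\cosh(\pi u/\kappa))$. For $\alpha=\mp1$ it is
$$\frac{\pm u}{2\pi\sinh(\pi u/\kappa)\pm2u\cosh(\pi u/\kappa)} .$$
Substituting $u=\kappa v$ and using dominated convergence,
$$c_{0,1}\sim\frac\kappa{4\pi},\qquad c_{\mp1,1}\sim\pm\frac{\kappa^2}{8\pi^2}.$$

For the second term of $R_4$, one has $W_{1,0}'(0)\to1$ and $W_{1,0}'(\pi)\sim-2\pi^2\gamma(\pi)^2/\kappa$. Also $\Theta_+\to1$ and $\Theta_-/\gamma(\pi)\to2\cos\pi z$, together with their derivatives. Hence, uniformly in $z$,
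$$R_1-1=\frac{\kappa^2}{4\pi^2}\cos2\pi z+o(\kappa^2),\qquad R_2-1=\frac\kappa{2\pi}\cos2\pi z+o(\kappa),$$
$$R_4-1=-\sqrt{\kappa/2}\,\sin\pi z+o(\sqrt\kappa).$$
Integrating the absolute values gives (3).

**Other approximations:** Let $f$ be $N$ times the competing density, in the variable $x$. Truncating $f$ at $\max R_\beta$ does not increase $|R_\beta-f|$, and leaves a function of variation $o(N)$. This function may be replaced by a constant on each period of $R_\beta$, at a total cost of $o(N)$ in $L^1$.

For any constant $b$, the mean of $|R_\beta-b|$ is at least $|b-1|$. By the triangle inequality, it is therefore at least half the mean of $|R_\beta-1|$, that is, at least $\tau_\beta$. By (21), $\|\rho_\beta-f\|_1/2N\ge\tau_\beta/2-o(1)$. ∎
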